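# Sum of Squares Supports of Linear Size for Almost All Fixed-Degree Sparsity Patterns Containing the Pure Powers

Claude

*Autonomous unpublished manuscript*

**Abstract.**
Kojima, Kim and Waki proved that the supports produced by their monomial elimination form a family closed under intersection, with a smallest member $\mathcal G^*$. We enlarge this family while keeping the closure property. For sparsity patterns satisfying a checkable condition, called freeness, we determine all supports that represent every sum of squares with the given pattern. Let $\rho\ge2$ be fixed and $t=o(n^\rho)$. A pattern consisting of $1,x_1^{2\rho},\dots,x_n^{2\rho}$ and $t$ uniformly random monomials of degree at most $2\rho$ is free with probability tending to one. The smallest member of the new family then has $\Theta(n+t)$ elements, which is optimal up to a constant factor, whereas $\mathcal G^*$ has $\binom{n+\rho}{\rho}$. If also $t/n^{\lceil\rho/2\rceil}\to\infty$, the least size of a lossless support is $(2+o(1))t$.

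**Key words.** Sums of Squares of Polynomials, Sparsity, Semidefinite Program, Mediated Set, Random Polynomial

## 1 Introduction

A polynomial is a sum of squares exactly when it has a positive semidefinite Gram matrix. The cost of finding such a matrix is governed by the number of monomials that index it. We ask how few monomials suffice when only the exponents of the polynomial are known.

Fix a finite set $\mathcal F\subset\mathbb Z^n_+$, and let $\mathcal C$ be the cone of sums of squares of the form
$$f(x)=\sum_{\gamma\in\mathcal F}c_\gamma x^\gamma ,$$
where zero coefficients are allowed. For a finite $\mathcal G\subset\mathbb Z^n_+$, let $\Sigma(\mathcal G)$ be the cone of sums of squares of polynomials supported in $\mathcal G$. We call $\mathcal G$ a *valid* support if $\mathcal C\subset\Sigma(\mathcal G)$, and write $s(\mathcal F)$ for the least cardinality of a valid support. A valid support loses nothing, whatever the coefficients are.

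Put $\mathcal F^e=\mathcal F\cap2\mathbb Z^n_+$ and $\mathcal E=\frac12\mathcal F^e$. The set $\mathcal G^0=\mathrm{co}(\mathcal E)\cap\mathbb Z^n_+$ is valid [13]. Kojima, Kim and Waki [5] start from $\mathcal G^0$ and repeatedly delete a point outside $\mathcal E$ that is not the midpoint of two distinct remaining points. Their main theorem (Theorem 3.4 of [5]) states that the family $\Gamma$ of sets so obtained is closed under intersection. Hence $\Gamma$ has a smallest member $\mathcal G^*$.

The elimination has no effect on supports of the form
$$\mathcal F=\{0,2\rho e^1,\dots,2\rho e^n\}\cup\{\gamma_1,\dots,\gamma_t\},\qquad |\gamma_i|\le2\rho, \tag{1}$$
where $e^j$ is the $j$th unit vector and $|\gamma|$ is the sum of the coordinates. However small $t$ is, $\mathcal G^*=\mathcal G^0$ consists of all $N=\binom{n+\rho}{\rho}$ exponents of degree at most $\rho$ (Proposition 5.1 of [5]).

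Later work has taken three directions.

- The elimination was identified as facial reduction [17]. No method that retains all Gram matrices can go below $\mathcal G^*$ (Lemma 2.3).
- Sign symmetries [7], coordinate projections [11, 12] and the block closure of TSSOS [18] replace a Gram matrix by a sparser one. A smaller basis, generated downward from $\mathcal F$, was proposed in [19] (see Section 7.4 of [9]), but it is not valid in general.
- When the Newton polytope is a simplex and a change of signs of the variables makes all other terms negative, arguments based on the arithmetic-geometric mean inequality apply [2, 4, 10, 14]. For (1), this covers all coefficients only if the $\gamma_i$ are linearly independent modulo 2, which forces $t\le n$.

We prove the following.

(i) For every $\mathcal F$, there is a family $\widehat\Gamma\supset\Gamma$ of valid supports that is closed under intersection. Its smallest member $\widehat{\mathcal G}$ lies in $\mathcal G^*$. This step is elementary, and the substance lies in bounding $\widehat{\mathcal G}$.

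(ii) If $\mathcal F$ is *free*, a condition that can be tested by linear algebra in time polynomial in $|\mathcal G^*|$, we describe all valid supports (Theorem 3.5). For a free $\mathcal F$ of the form (1),
$$|\widehat{\mathcal G}|\le n+1+\tbinom{3\rho}{\rho}t,\qquad s(\mathcal F)\le n+1+2\rho^2t .$$

(iii) Fix $\rho\ge2$, and draw the $\gamma_i$ in (1) independently and uniformly, with $t=o(n^\rho)$. With probability tending to one, $\mathcal F$ is free, and both $|\widehat{\mathcal G}|$ and $s(\mathcal F)$ are $\Theta(n+t)$. If also $t/n^{\lceil\rho/2\rceil}\to\infty$, then $s(\mathcal F)=(2+o(1))t$ (Theorem 6.5).

(iv) In the same model, let $t/(n\log n)\to\infty$. With probability tending to one, no linear map of Gram matrices that preserves positive semidefiniteness and works for all coefficients saves even one monomial. This covers the projections in [7, 11, 18] that depend only on $\mathcal F$.

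The following quartic serves as an example. Take indices modulo $1000$, put $x_0=1$, and let
$$f(x)=\sum_{j=0}^{999}\left(a_jx_j^4+b_jx_jx_{j+1}x_{j+3}x_{j+7}+c_jx_jx_{j+5}x_{j+13}x_{j+22}\right). \tag{2}$$
Here $n=999$ and $t=2000$. The elimination, and every linear map as in (iv), keeps $500{,}500$ monomials. We will see that $|\widehat{\mathcal G}|=13{,}000$ and $s(\mathcal F)=5{,}000$.

Our proofs combine Reznick's mediated sets [14] with the construction of pseudo-moments from parity equations due to Grigoriev [3] and Schoenebeck [16]. For random parity equations of arity $k$, that construction was known to work nearly up to $n^{k/2}$ equations [6, 16]. The remaining logarithmic factor was recently removed for fixed $k\ge3$ in [20], and we do not claim this threshold as new. We include a proof because we need mixed degrees, repeated variables and all sign patterns at once.

Section 2 collects facts on Gram matrices. Section 3 introduces $\widehat\Gamma$ and proves the main theorem on free supports, and Section 4 turns it into constructions. Section 5 finds the limit of linear methods. Section 6 treats random supports, and Section 7 notes what remains open.

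## 2 Preliminaries

### 2.1 Notation and symbols

Let $\mathcal S^{\mathcal G}$ be the space of real symmetric matrices indexed by $\mathcal G$. For $V\in\mathcal S^{\mathcal G}$ and $y\in\mathbb R^{\mathcal G+\mathcal G}$, put
$$p(V)=\sum_{\alpha,\beta\in\mathcal G}V_{\alpha\beta}x^{\alpha+\beta},\qquad M(y)=(y_{\alpha+\beta})_{\alpha,\beta\in\mathcal G}.$$
Writing $\langle y,f\rangle=\sum c_\gamma y_\gamma$, we have $\langle M(y),V\rangle=\langle y,p(V)\rangle$. Also $\Sigma(\mathcal G)=\{p(V):V\succeq0\}$ [1].

Let $\Sigma_2(\mathcal G)$ be the cone generated by the squares $(ax^\alpha+bx^\beta)^2$ with $\alpha,\beta\in\mathcal G$. The moment vector $y^0$ of the Gaussian measure satisfies $M(y^0)\succ0$. So $\|V\|$ is at most a constant times $\langle y^0,p(V)\rangle$ for $V\succeq0$. It follows that the positive semidefinite Gram matrices of a fixed polynomial form a bounded set, and that $\Sigma_2(\mathcal G)$ is closed. The dual cone of $\Sigma_2(\mathcal G)$ is given by
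$$y_{2\alpha}\ge0,\qquad y_{\alpha+\beta}^2\le y_{2\alpha}y_{2\beta}\qquad(\alpha,\beta\in\mathcal G). \tag{3}$$

### 2.2 Mediated sets and Gram matrices

Adapting the terminology of [14], we call a finite set $\mathcal H\subset\mathbb Z^n_+$ *mediated* if every point of $\mathcal H\setminus\mathcal E$ is the midpoint of two distinct points of $\mathcal H$. The vertices of $\mathrm{co}(\mathcal H)$ then lie in $\mathcal E$, so $\mathcal H\subset\mathcal G^0$.

Unions of mediated sets are mediated. Hence every finite $\mathcal G$ has a largest mediated subset, denoted by $\mathrm{core}(\mathcal G)$. The elimination of [5], started from $\mathcal G$, never deletes a point of a mediated subset, and it stops at a mediated set. It therefore computes $\mathrm{core}(\mathcal G)$. In particular, $\mathcal G^*$ is the largest mediated set.

The three lemmas below are known in substance [1, 5, 14].

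**Lemma 2.1.** *If $V\succeq0$ and $p(V)\in\mathcal C$, then $\{\alpha:V_{\alpha\alpha}>0\}$ is mediated. Thus $\mathcal C\cap\Sigma(\mathcal G)\subset\Sigma(\mathrm{core}(\mathcal G))$ for every finite $\mathcal G$.*

*Proof:* Suppose $V_{\alpha\alpha}>0$ and $\alpha\notin\mathcal E$. The coefficient of $x^{2\alpha}$ in $p(V)$ is zero, so $V_{\beta\beta'}\ne0$ for some $\beta\ne\beta'$ with $\beta+\beta'=2\alpha$. Then $V_{\beta\beta}$ and $V_{\beta'\beta'}$ are positive. ∎

Exponents outside $\mathcal G^*+\mathcal G^*$ thus never occur in a member of $\mathcal C$. We discard them and assume $\emptyset\ne\mathcal F\subset\mathcal G^*+\mathcal G^*$. This is automatic for (1).

**Lemma 2.2.** *Let $\mathcal H\neq\emptyset$ be mediated and let $h:\mathcal H\to[0,\infty)$. Suppose that for each $\alpha\in\mathcal H\setminus\mathcal E$ there are distinct $\beta,\beta'\in\mathcal H$ with $\beta+\beta'=2\alpha$ and $h(\alpha)^2\le h(\beta)h(\beta')$. Then every vertex of the convex hull of the maximizers of $h$ lies in $\mathcal E$.*

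*Proof:* If a maximizer $\alpha$ is not in $\mathcal E$, then $\beta$ and $\beta'$ are maximizers too. So $\alpha$ is not a vertex. ∎

Let $\mathcal L=\{V\in\mathcal S^{\mathcal G^*}:\operatorname{supp}p(V)\subset\mathcal F\}$. Its orthogonal complement is $\mathcal L^\perp=\{M(y):y=0\text{ on }\mathcal F\}$.

**Lemma 2.3.** *The space $\mathcal L$ contains a positive definite matrix $V^\circ$. Moreover, some member of $\mathcal C$ has support exactly $\mathcal F$.*

*Proof:* If $\mathcal L$ contains no positive definite matrix, separation gives a nonzero $M(y)\succeq0$ with $y=0$ on $\mathcal F$. Lemma 2.2, applied to $h(\alpha)=y_{2\alpha}$, shows that the diagonal of $M(y)$ vanishes. This is a contradiction. Since $p$ maps $\mathcal L$ onto $\mathbb R^{\mathcal F}$, the cone $\mathcal C$ has an interior point in $\mathbb R^{\mathcal F}$, and the second assertion follows. ∎

## 3 A larger family of supports

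A member of $\Gamma$ contains every representation of every $f\in\mathcal C$. We ask only that each representation can be replaced by one that lies in $\mathcal G$ and uses no new monomials. Let $\widehat\Gamma$ be the family of all $\mathcal G\subset\mathcal G^0$ such that
$$\mathcal C\cap\Sigma(\mathcal H)\subset\Sigma(\mathcal H\cap\mathcal G)\quad\text{for every finite }\mathcal H\subset\mathbb Z^n_+ .$$
Taking $\mathcal H=\mathcal G^0$ shows that the members of $\widehat\Gamma$ are valid. A *minimal support* of $f$ is an inclusion-minimal $\mathcal H$ with $f\in\Sigma(\mathcal H)$.

**Lemma 3.1.** *Let $\widehat{\mathcal G}$ be the union of all minimal supports of all $f\in\mathcal C$. Then $\widehat{\mathcal G}\subset\mathcal G^*$ and $\widehat\Gamma=\{\mathcal G:\widehat{\mathcal G}\subset\mathcal G\subset\mathcal G^0\}$.*

*Proof:* Minimal supports are mediated by Lemma 2.1, so they lie in $\mathcal G^*$. If $\mathcal G\in\widehat\Gamma$ and $\mathcal H$ is a minimal support of $f$, then $f\in\Sigma(\mathcal H\cap\mathcal G)$, and hence $\mathcal H\subset\mathcal G$. Conversely, every $\mathcal H$ with $f\in\Sigma(\mathcal H)$ contains a minimal support of $f$, and that support lies in $\mathcal H\cap\widehat{\mathcal G}$. ∎

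To bound $\widehat{\mathcal G}$, we use a closure of the kind introduced in [11, 18]. Let $\mathcal Z$ be the smallest subset of $\mathcal G^*+\mathcal G^*$ that contains $\mathcal F$ and satisfies
$$\alpha+\beta\in\mathcal Z,\quad\beta+\delta\in\mathcal Z\quad\Longrightarrow\quad\alpha+\delta\in\mathcal Z\qquad(\alpha,\beta,\delta\in\mathcal G^*). \tag{4}$$
Put $\mathcal G^\dagger=\{\alpha\in\mathcal G^*:2\alpha\in\mathcal Z\}$. For $\alpha,\beta\in\mathcal G^*$, write $\alpha\sim\beta$ if $\alpha+\beta\in\mathcal Z$. Taking $\delta=\alpha$ in (4) gives
$$\alpha\sim\beta\quad\Longrightarrow\quad\alpha,\beta\in\mathcal G^\dagger. \tag{5}$$
Thus $\sim$ is an equivalence relation on $\mathcal G^\dagger$, and $\mathcal G^\dagger$ is mediated.

A *character* is a vector $z\in\mathbb R^{\mathcal G^*+\mathcal G^*}$ that vanishes outside $\mathcal Z$ and satisfies
$$z_{\alpha+\beta}=u_\alpha u_\beta\quad\text{whenever }\alpha\sim\beta,$$
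for some nonzero real numbers $u_\alpha$ $(\alpha\in\mathcal G^\dagger)$. The matrix $M(z)$ is block diagonal, and its nonzero blocks are positive semidefinite of rank one. Hence
$$\langle z,f\rangle\ge0\quad\text{for every }f\in\mathcal C. \tag{6}$$
Entrywise products, absolute values and signs of characters are again characters. Evaluation at a point with nonzero coordinates, restricted to $\mathcal Z$, is a character, but there can be many more.

The indicator $1_{\mathcal Z}$ is a character. Entrywise multiplication by $M(1_{\mathcal Z})$ maps a positive semidefinite Gram matrix of $f\in\mathcal C$ to another one, supported in $\mathcal G^\dagger$, without creating nonzero rows. So $\mathcal G^\dagger\in\widehat\Gamma$.

**Definition.** The support $\mathcal F$ is *free* if, for every choice of positive values on $\mathcal F^e$ and of signs on $\mathcal F\setminus\mathcal F^e$, some character has these values and these signs.

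If $\mathcal F^e$ is affinely independent, only the signs matter. Indeed, multiplying by the character equal to $\exp(a+b^T\gamma)$ on $\mathcal Z$ produces arbitrary positive values on $\mathcal F^e$.

**Lemma 3.2.** *If $M(y)\in\mathcal S^{\mathcal G^*}$ is positive semidefinite and $|y_\gamma|=1$ on $\mathcal F$, then $|y_\gamma|=1$ on $\mathcal Z$, and $y\cdot1_{\mathcal Z}$ is a character.*

*Proof:* Lemma 2.2 gives $y_{2\alpha}\le1$ for all $\alpha\in\mathcal G^*$. Write $y_{\alpha+\beta}=v_\alpha^Tv_\beta$ with vectors of norm at most one. Then $|y_{\alpha+\beta}|=1$ exactly when $v_\alpha=\pm v_\beta$ is a unit vector. So $\{\gamma:|y_\gamma|=1\}$ satisfies (4) and contains $\mathcal Z$. On each equivalence class we have $v_\alpha=u_\alpha v$ for one unit vector $v$ and signs $u_\alpha$. ∎

**Lemma 3.3.** *If $\mathcal F$ is free, no point of $\mathcal E$ is the midpoint of two distinct points of $\mathcal G^*$.*

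*Proof:* Let $\alpha_0\in\mathcal E$. Choose a character $z$ equal to $2$ at $2\alpha_0$ and to $1$ on the rest of $\mathcal F^e$. The function $h(\alpha)=z_{2\alpha}$ on $\mathcal G^\dagger$ satisfies $h(\alpha)^2=h(\beta)h(\beta')$ whenever $\beta+\beta'=2\alpha$. By Lemma 2.2, its maximum is $2$ and its only maximizer is $\alpha_0$. If $\beta+\beta'=2\alpha_0$ with $\beta,\beta'\in\mathcal G^*$, then (5) puts both points in $\mathcal G^\dagger$, and $h(\beta)h(\beta')=4$. Hence $\beta=\beta'=\alpha_0$. ∎

The next lemma is the key step. It shows that any dual certificate on a small mediated set is dominated by a character.

**Lemma 3.4.** *Let $\mathcal F$ be free, let $\mathcal H$ be mediated, and let $f\in\mathcal C$ satisfy $\operatorname{supp}f\subset\mathcal H+\mathcal H$. Then $f\in\Sigma_2(\mathcal H)$.*

*Proof:* We may assume $f\ne0$. By (5), the set $\mathcal H\cap\mathcal G^\dagger$ satisfies the same hypotheses, so we may also assume $\mathcal H\subset\mathcal G^\dagger$. It suffices to prove $\langle y,f\rangle\ge0$ for every $y$ satisfying (3) on $\mathcal H$. Adding a small positive multiple of $y^0$ and passing to the limit, we may suppose that all $y_{2\alpha}$ are positive.

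Choose a character $z$ such that
$$z_{2\alpha}=y_{2\alpha}\quad(\alpha\in\mathcal H\cap\mathcal E),\qquad c_\gamma z_\gamma\le0\quad(\gamma\in\mathcal F\setminus\mathcal F^e).$$
Put $h(\alpha)=y_{2\alpha}/z_{2\alpha}$ on $\mathcal H$. If $\beta+\beta'=2\alpha$ in $\mathcal H$, then $\beta\sim\beta'$. Hence $z_{2\alpha}^2=z_{2\beta}z_{2\beta'}$, and (3) gives $h(\alpha)^2\le h(\beta)h(\beta')$. Since $h=1$ on $\mathcal H\cap\mathcal E$, Lemma 2.2 yields $h\le1$ on $\mathcal H$.

Let $\gamma\in\operatorname{supp}f$, and write $\gamma=\alpha+\beta$ with $\alpha,\beta\in\mathcal H$. If $\gamma\in\mathcal F^e$, Lemma 3.3 gives $\alpha=\beta\in\mathcal E$, so $y_\gamma=z_\gamma$. Otherwise,
$$|y_\gamma|\le\sqrt{y_{2\alpha}y_{2\beta}}\le\sqrt{z_{2\alpha}z_{2\beta}}=|z_\gamma| .$$
In both cases $c_\gamma y_\gamma\ge c_\gamma z_\gamma$. Summing and using (6), we obtain $\langle y,f\rangle\ge\langle z,f\rangle\ge0$. ∎

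The proof uses (3) for only one pair $\{\beta,\beta'\}$ per point of $\mathcal H\setminus\mathcal E$, and for one pair per term of $f$. Membership in $\mathcal C$ therefore reduces to a second-order cone program with $O(|\mathcal H|+|\mathcal F|)$ blocks of order at most two.

Let $\mathcal G^\flat$ be the smallest subset of $\mathcal G^*$ that contains $\alpha$ and $\beta$ whenever $\alpha,\beta\in\mathcal G^*$ and $\alpha+\beta\in\mathcal F\cup2\mathcal G^\flat$. This is the limit of the chain of bases of [19], started from $\mathcal G^*$. We can now state the main theorem.

**Theorem 3.5.**

*(a) For every $\mathcal F$, the family $\widehat\Gamma$ consists of valid supports, contains $\Gamma$, and is closed under intersection. Its smallest member satisfies $\widehat{\mathcal G}\subset\mathcal G^\dagger\subset\mathcal G^*$.*

*(b) If $\mathcal F$ is free, then $\widehat{\mathcal G}\subset\mathcal G^\flat$. Moreover, a finite set $\mathcal G$ is valid if and only if*
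$$\mathcal F\subset\mathrm{core}(\mathcal G)+\mathrm{core}(\mathcal G),$$
*and in that case $\mathcal C\subset\Sigma_2(\mathcal G)$.*

*(c) If $\mathcal F^e$ is affinely independent, then $\mathcal F$ is free if and only if $\mathcal C\subset\Sigma_2(\mathcal G^*)$.*

*Proof:* (a) This follows from Lemma 3.1, because every member of $\Gamma$ contains $\mathcal G^*$ and $\mathcal G^\dagger\in\widehat\Gamma$.

(b) Let $f\in\mathcal C\cap\Sigma(\mathcal H)$. By Lemma 2.1, $\operatorname{supp}f\subset\mathrm{core}(\mathcal H)+\mathrm{core}(\mathcal H)$. By the definition of $\mathcal G^\flat$, the set $\mathcal H'=\mathrm{core}(\mathcal H)\cap\mathcal G^\flat$ is mediated and $\operatorname{supp}f\subset\mathcal H'+\mathcal H'$. Lemma 3.4 gives $f\in\Sigma(\mathcal H\cap\mathcal G^\flat)$, so $\mathcal G^\flat\in\widehat\Gamma$. The displayed condition is necessary for validity by Lemmas 2.1 and 2.3. It implies $\mathcal C\subset\Sigma_2(\mathcal G)$ by Lemma 3.4.

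(c) One direction is contained in (b). For the other, prescribe signs on $\mathcal F\setminus\mathcal F^e$. Let $y$ equal these signs there, equal $1$ at all even exponents, and vanish elsewhere. Then $y$ satisfies (3), so $\langle M(y),V\rangle\ge0$ for every positive semidefinite $V\in\mathcal L$. As $\mathcal L$ contains a positive definite matrix, conic duality shows that $M(y)$ is the sum of a positive semidefinite matrix and an element of $\mathcal L^\perp$. Thus $M(y')\succeq0$ for some $y'$ that agrees with $y$ on $\mathcal F$. Lemma 3.2 provides a character with the prescribed signs. ∎

Freeness cannot be omitted from (b). Let $\mathcal F$ be the support of
$$f=(x_1^2-2x_2^2+3x_3^2-x_4^2)^2+2x_1^2x_4^2 .$$
Then $\mathcal G^\flat$ consists of all quadratic monomials except $x_1x_4$. Take $v_1,\dots,v_4=(1,0),(1,1),(0,1),(-1,1)$. Let $y_{2e^i+2e^j}=v_i^Tv_j$, and let $y$ vanish elsewhere. On $\mathcal G^\flat$ we have $M(y)\succeq0$, but $\langle y,f\rangle=-2$. So $\mathcal G^\flat$ is not valid.

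## 4 Methods for computing small supports

### 4.1 Testing freeness

The set $\mathcal Z$ is computed by iterating (4). Consider the linear equations
$$a_\alpha+a_\beta=a_{\alpha'}+a_{\beta'}\qquad(\alpha+\beta=\alpha'+\beta'\in\mathcal Z)$$
in unknowns $a_\alpha$ $(\alpha\in\mathcal G^\dagger)$. Over $\mathbb R$ their solutions describe $\log|u_\alpha|$, and over $\mathbb F_2$ they describe the signs of the $u_\alpha$. Hence $\mathcal F$ is free exactly when the sums $a_\alpha+a_\beta$ take arbitrary values on $\mathcal F^e$ over $\mathbb R$, and arbitrary values on $\mathcal F\setminus\mathcal F^e$ over $\mathbb F_2$. These are two rank computations of size polynomial in $|\mathcal G^*|$.

For (1) there is a convenient sufficient condition. Put $q=2\rho$. For $A\subset\{1,\dots,t\}$, let $\gamma(A)=\sum_{i\in A}\gamma_i$, and let $\mathrm{odd}(A)$ be the set of coordinates at which $\gamma(A)$ is odd. The *derivable* sets are generated by two rules:

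- The empty set and all singletons are derivable.
- If $A$ and $B$ are derivable and $|\mathrm{odd}(A\triangle B)|\le q$, then the symmetric difference $A\triangle B$ is derivable.

The following proof is the construction of [3, 16].

**Lemma 4.1.** *Let $\mathcal F$ have the form (1). If $\mathrm{odd}(A)\ne\emptyset$ for every nonempty derivable $A$, then $\mathcal F$ is free.*

*Proof:* No $\gamma_i$ is even, so $\mathcal F^e$ is affinely independent. Distinct derivable sets have distinct odd sets, since otherwise their symmetric difference would violate the hypothesis.

Let $\mathcal Z'$ consist of those $\gamma\in\mathcal G^*+\mathcal G^*$ whose set of odd coordinates equals $\mathrm{odd}(A)$ for some derivable $A$, and denote this unique $A$ by $A(\gamma)$. Then $\mathcal F\subset\mathcal Z'$. If $\alpha+\beta$ and $\beta+\delta$ lie in $\mathcal Z'$, then $|\alpha+\delta|\le q$ shows that $\alpha+\delta\in\mathcal Z'$, with
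$$A(\alpha+\delta)=A(\alpha+\beta)\triangle A(\beta+\delta).$$
Thus $\mathcal Z\subset\mathcal Z'$.

Given signs $\sigma_1,\dots,\sigma_t$, choose a point $\beta$ in each equivalence class, and put $u_\alpha=\prod_{i\in A(\alpha+\beta)}\sigma_i$ for $\alpha\sim\beta$. For $\alpha\sim\delta$, the product $u_\alpha u_\delta=\prod_{i\in A(\alpha+\delta)}\sigma_i$ depends only on $\alpha+\delta$. This defines a character with value $\sigma_i$ at $\gamma_i$. ∎

### 4.2 Constructing a support

For (1), it is often convenient to add a coordinate with index $0$, so that every $\gamma_i$ has degree $2\rho$ and $\mathcal G^0=\{\alpha\in\mathbb Z_+^{n+1}:|\alpha|=\rho\}$. We call the points $\rho e^j$ $(0\le j\le n)$ *pure*.

**Proposition 4.2.** *If $\mathcal F$ has the form (1) and is free, then*
$$|\widehat{\mathcal G}|\le n+1+\tbinom{3\rho}{\rho}t,\qquad s(\mathcal F)\le\min\left\{n+1+2\rho^2t,\ \ 2t+2^\rho(n+1)^{\lceil\rho/2\rceil}\right\}.$$

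*Proof:* In the original coordinates, each point of $\mathcal G^\flat$ is pure or involves only variables of a single $\gamma_i$. This gives the first bound.

For the other bounds, use the extra coordinate and write each $\gamma_i$ as a sum of two points of $\mathcal G^0$. By Theorem 3.5, it suffices to embed these at most $2t$ points and the pure points in a small mediated set. We give two constructions. Related constructions of small mediated sets appear in [8, 14].

First, encode $\alpha\in\mathcal G^0$ by the nondecreasing step function $\varphi$ on $[0,1)$ that equals $j$ on an interval of length $\alpha_j/\rho$. The functions $\varphi(r/2)$ and $\varphi((1+r)/2)$ encode points of $\mathcal G^0$ with midpoint $\alpha$. They are distinct unless $\alpha$ is pure. Hence the rescaled restrictions of $\varphi$ to dyadic intervals form a mediated set containing $\alpha$.

A restriction with at least two jumps comes from an interval longer than $1/\rho$, and there are at most $2\rho-1$ such intervals. A restriction with one jump is determined by a jump of $\varphi$ and its new position, which gives at most $(\rho-1)^2$ possibilities. So the mediated set has at most $\rho^2$ points that are not pure. The union of these sets with the pure points has at most $n+1+2\rho^2t$ elements.

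Second, let $\mathcal B$ be the set of points of $\mathcal G^0$ with at most $\lceil\rho/2\rceil$ nonzero coordinates. It has at most $2^\rho(n+1)^{\lceil\rho/2\rceil}$ elements. It is mediated, because a point $\alpha$ with $\alpha_j,\alpha_k>0$ and $j\ne k$ is the midpoint of $\alpha\pm(e^j-e^k)$.

Write $\alpha\in\mathcal G^0\setminus\mathcal B$ as $2\alpha'+1_S$, where $S$ is its set of odd coordinates. Then $|S|\ge2$. Split $2\cdot1_S=b+b'$, where $b\ne b'$ both have degree $|S|$ and $\lceil|S|/2\rceil$ nonzero coordinates. The points $2\alpha'+b$ and $2\alpha'+b'$ lie in $\mathcal B$ and have midpoint $\alpha$. Hence $\mathcal B$ remains mediated when the chosen points are added. ∎

In the example (2), the differences within $\{0,1,3,7\}$ and $\{0,5,13,22\}$ are all distinct. So two mixed terms share at most one of $x_0,\dots,x_{999}$, and their product has at least five odd exponents among $x_1,\dots,x_{999}$. Only the empty set and the singletons are derivable, and $\mathcal F$ is free.

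A subset of $\mathcal G^0$ is therefore valid exactly when it contains the $1000$ monomials $x_j^2$ and, for each mixed term, one of its three factorizations into two quadratic monomials. Thus $s(\mathcal F)=1000+2\cdot2000$. Each factorization occurs in a minimal support of some $x_a^4+x_b^4+x_c^4+x_d^4-4x_ax_bx_cx_d\in\mathcal C$, so $|\widehat{\mathcal G}|=1000+6\cdot2000$. The example also shows that the family of all valid supports is not closed under intersection.

## 5 Some properties of $\mathcal G^\dagger$

This section compares Theorem 3.5 with earlier methods. Let $\mathcal A\supset\mathcal G^*$ be finite. A *linear reduction* is a linear map $\Phi:\mathcal S^{\mathcal A}\to\mathcal S^{\mathcal A}$ that preserves positive semidefiniteness and satisfies $p(\Phi(V))=p(V)$ whenever $V\succeq0$ and $p(V)\in\mathcal C$. Examples are the elimination of [5], averaging over sign symmetries, and passing to the diagonal blocks of a block closure.

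**Proposition 5.1.** *For every $\mathcal F$ and every linear reduction $\Phi$, we have $\operatorname{rank}\Phi(V^\circ)\ge|\mathcal G^\dagger|$.*

*Proof:* If $-V^\circ\preceq V\preceq V^\circ$, then $-\Phi(V^\circ)\preceq\Phi(V)\preceq\Phi(V^\circ)$. The matrix $\Phi(V^\circ)$ is a positive semidefinite Gram matrix of the fixed polynomial $p(V^\circ)$. By Lemma 2.1 and Section 2.1, every linear reduction therefore maps $\mathcal S^{\mathcal G^*}$ into itself, and these restrictions form a bounded set. So we may take $\mathcal A=\mathcal G^*$.

For $\tau\in\mathbb R^n$ with positive coordinates, let $D=\operatorname{diag}(\tau^\alpha)$. Then $V\mapsto D^{-1}\Phi(DVD)D^{-1}$ is another linear reduction. This operation replaces the nonnegative form $b(u,v)=v^T\Phi(uu^T)v$ by $b(Du,D^{-1}v)$. The coefficients stay bounded for all $\tau$, so $b$ contains only monomials $u_\alpha u_\beta v_{\alpha'}v_{\beta'}$ with $\alpha+\beta=\alpha'+\beta'$.

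The vertices of the Newton polytope of a nonnegative polynomial are even [13]. For $b$, they must therefore be the exponents of monomials $u_\alpha^2v_\alpha^2$. Thus every monomial of $b$ has the same exponents in $u$ as in $v$. This means that $\Phi(V)=B\circ V$, an entrywise product, where $B\succeq0$ is the image of the all-ones matrix.

By Lemma 2.3, $p\circ\Phi=p$ on all of $\mathcal L$. Let $E_{\alpha\beta}$ be the symmetrized matrix unit with $p(E_{\alpha\beta})=x^{\alpha+\beta}$. Testing on $E_{\alpha\beta}-E_{\alpha'\beta'}$ with $\alpha+\beta=\alpha'+\beta'$ shows that $B=M(y)$ for some $y$. Testing on $E_{\alpha\beta}$ with $\alpha+\beta\in\mathcal F$ shows that $y=1$ on $\mathcal F$. By Lemma 3.2, $B_{\alpha\alpha}=1$ on $\mathcal G^\dagger$. The Schur product theorem now shows that the principal submatrix of $B\circ V^\circ$ on $\mathcal G^\dagger$ is positive definite. ∎

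For (1), use the extra coordinate of Section 4.2. The *variable graph* on $\{0,\dots,n\}$ joins two distinct indices if both occur in some $\gamma_i$.

**Proposition 5.2.** *If $\mathcal F$ has the form (1), $\rho\ge2$, and the variable graph is connected, then $\mathcal G^\dagger=\mathcal G^0$.*

*Proof:* Call a set $S$ of indices *full* if $\mathcal G^\dagger$ contains every point of $\mathcal G^0$ whose nonzero coordinates lie in $S$. If $\alpha\in\mathcal G^\dagger$ and $\alpha_j,\alpha_k>0$, then $\alpha\pm(e^j-e^k)\in\mathcal G^\dagger$ by (5). Repeating such moves shows that the set of nonzero coordinates of any $\alpha\in\mathcal G^\dagger$ is full. Each edge $\{j,k\}$ is therefore full, because some $\gamma_i$ splits as $\alpha+\beta$ in $\mathcal G^0$ with $\alpha\ge e^j+e^k$.

Let $m\in\mathbb Z^{n+1}_+$ have degree $\rho-2$. Then $m+e^j+e^k\in\mathcal G^\dagger$ if and only if $m+2e^j\sim m+2e^k$. By transitivity,
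$$m+e^i+e^j,\ \ m+e^j+e^k\in\mathcal G^\dagger\quad\Longrightarrow\quad m+e^i+e^k\in\mathcal G^\dagger. \tag{7}$$
With $m=(\rho-2)e^j$, this and connectivity show that all pairs are full.

Now let $3\le|S|\le\rho$, and assume that smaller sets are full. Choose distinct $i,j,k\in S$, and choose $m$ whose set of nonzero coordinates is $S\setminus\{i,k\}$. By (7), $S$ is full. ∎

The variable graph of (2) is connected, so no linear reduction saves any of its $500{,}500$ monomials.

## 6 Randomly generated supports

Throughout this section $\mathcal F$ has the form (1), and $q=2\rho$. Until Theorem 6.5 we use the original $n$ coordinates.

For $A\subset\{1,\dots,t\}$, let $\mathrm{var}(A)$ be the set of $j$ with $\gamma(A)_j\ge1$. Let $n_1(A)$ and $n_3(A)$ count the $j$ with $\gamma(A)_j=1$ and with $\gamma(A)_j\ge3$, respectively. For $X\subset A$, put
$$\partial_AX=\mathrm{var}(X)\cap\mathrm{var}(A\setminus X).$$

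A *splitting* of $A$ divides it recursively into two nonempty parts until only singletons remain. The *width* $w(A)$ is the minimum, over all splittings, of the largest $|\partial_AX|$ among the parts $X$. We set $w(\emptyset)=0$. Width does not increase on passing to a subset. It is a form of the branch-width of Robertson and Seymour [15], and the proof of Lemma 6.2 follows their balanced separation method.

We consider the condition
$$n_3(A)<n_1(A)\quad\text{for every nonempty }A\text{ with }w(A)\le45q. \tag{8}$$

**Lemma 6.1.** *Assume (8). Suppose that $w(A),w(B)\le13q$ and $n_1(A),n_1(B)\le q$. Then*
$$|\mathrm{var}(A)\cap\mathrm{var}(B\setminus A)|\le3q,\qquad w(A\cup B)\le\max\{w(A),w(B)\}+3q .$$

*Proof:* For $X\subset B$, put $\mu(X)=|\mathrm{var}(A)\cap\mathrm{var}(X\setminus A)|$. Splitting $A\cup X$ first into $A$ and $X\setminus A$, when both are nonempty, gives
$$w(A\cup X)\le\max\{w(A),w(B)\}+\mu(X).$$
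So it suffices to prove $\mu(B)\le3q$.

Every $j$ counted by $\mu(X)$ has $\gamma(A)_j=1$ or $\gamma(A\cup X)_j\ge3$. Also $n_1(A\cup X)\le n_1(A)+n_1(X)$. If $\mu(X)\le32q$, then $w(A\cup X)\le45q$, and (8) yields
$$\mu(X)\le q+n_3(A\cup X)\le2q+n_1(X). \tag{9}$$

Fix an optimal splitting of $B$. Each of its parts satisfies $n_1(X)\le n_1(B)+|\partial_BX|\le14q$. Singletons have $\mu\le q$. If the two halves of a part $X$ have $\mu\le16q$, then $\mu(X)\le32q$, and (9) improves this to $\mu(X)\le16q$. By induction, $\mu(B)\le16q$. Applying (9) once more gives $\mu(B)\le3q$. ∎

**Lemma 6.2.** *Under (8), every derivable set has width at most $10q$. Consequently, the hypothesis of Lemma 4.1 holds.*

*Proof:* Let $A_1,\dots,A_m=D$ be a derivation. Each $A_k$ is empty, a singleton, or the symmetric difference of two earlier sets, and $n_1(A_k)\le|\mathrm{odd}(A_k)|\le q$. By induction, assume $w(A_k)\le10q$ for $k<m$. We may assume $|D|\ge2$.

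The set $D$ lies in the union of two earlier sets, so Lemma 6.1 gives $w(D)\le13q$. Applying that lemma to $A_k$ and $D$, we find that the sets $P_k=A_k\cap D$ satisfy
$$|\partial_DP_k|\le3q\qquad(k=1,\dots,m).$$

Take $X\subset D$ with $|X|\ge2$, and suppose that $Y=\partial_DX$ has at most $10q$ elements. We show that $X$ splits into two nonempty parts with the same bound. If $|Y|\le9q$, split off any singleton.

Otherwise, let $k$ be the first index with $|Y\cap\mathrm{var}(P_k)|>3q$. It exists because $P_m=D$. The set $A_k$ has more than one element, so $P_k$ lies in the union of two earlier sets $P_i$. Hence $|Y\cap\mathrm{var}(P_k)|\le6q$. We have
$$\partial_D(X\cap P_k)\subset(Y\cap\mathrm{var}(P_k))\cup\partial_DP_k,\qquad
\partial_D(X\setminus P_k)\subset(Y\setminus\mathrm{var}(P_k))\cup\partial_DP_k .$$
Both right-hand sides have fewer than $|Y|$ elements. Thus neither $X\cap P_k$ nor $X\setminus P_k$ equals $X$, and they form the required split.

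Starting from $X=D$, we obtain $w(D)\le10q$. Finally, if $D$ is nonempty and derivable, then (8) gives $n_1(D)>0$, so $\mathrm{odd}(D)\ne\emptyset$. ∎

The *pattern* of $A$ is the list $(\gamma_i)_{i\in A}$, up to reordering it and renaming the variables.

**Lemma 6.3.** *Let $W=45q$ and $K=4(W+1)^6(3W)^{6W}$. There are at most $K^k$ patterns with $k$ terms and width at most $W$.*

*Proof:* Fix an optimal splitting. Its binary tree has at most $4^k$ possible shapes. Attach to each part $X$ a list of the variables in $\partial_AX$, and to each term a list of its variables with multiplicity.

At each part, compare its list with the lists of its two halves or, for a singleton, with the list of its term. Record the lengths of these lists and which entries coincide. There are at most $(W+1)^3(3W)^{3W}$ possible records at each of the $2k-1$ parts.

A variable shared by two terms appears in the list of every part that contains exactly one of them. So the records link all occurrences of each variable, and they determine the pattern. ∎

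**Theorem 6.4.** *There is an absolute constant $c$ with the following property. Let $\gamma_1,\dots,\gamma_t$ be independent random exponents of degree at most $2\rho$ such that*
$$\sum_{i=1}^t\Pr(\gamma_i=\gamma)\le\eta\,n^{-|\gamma|/2}\quad\text{for every }\gamma .$$
*With probability at least $1-(2\rho)^{c\rho}\eta$, the support (1) is free and no $\gamma_i$ is even. For uniformly distributed exponents one may take $\eta=(2\rho)!\,t/n^\rho$.*

*Proof:* By Lemmas 4.1 and 6.2, it suffices to bound the probability that (8) fails. If $A$ violates (8), then
$$2|\mathrm{var}(A)|-|\gamma(A)|=\sum_{j\in\mathrm{var}(A)}(2-\gamma(A)_j)\le n_1(A)-n_3(A)\le0 .$$

Consider a pattern with $k$ terms, $v$ variables and total degree $d\ge2v$. There are at most $n^v$ ways to name its variables. By independence, the expected number of its occurrences is at most $n^v\eta^kn^{-d/2}\le\eta^k$.

By Lemma 6.3, (8) fails with probability at most $\sum_{k\ge1}(K\eta)^k$. When $K\eta\le1/2$, this is at most $2K\eta$, and otherwise the bound $2K\eta$ is trivial. Moreover $2K\le(2\rho)^{c\rho}$ for an absolute constant $c$.

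In the uniform case there are $N'=\binom{n+q}{q}\ge n^q/q!$ exponents. So $t/N'\le(q!\,t/n^\rho)\,n^{-|\gamma|/2}$ whenever $|\gamma|\le q$. ∎

**Theorem 6.5.** *Fix $\rho\ge2$, and let the $\gamma_i$ in (1) be independent and uniformly distributed over the exponents of degree at most $2\rho$.*

*(a) If $t=o(n^\rho)$, then with probability tending to one as $n\to\infty$, the support $\mathcal F$ is free and*
$$\max\{n+1,(2-o(1))t\}\le s(\mathcal F)\le|\widehat{\mathcal G}|\le n+1+\tbinom{3\rho}{\rho}t .$$
*If also $t/n^{\lceil\rho/2\rceil}\to\infty$, then $s(\mathcal F)=(2+o(1))t$ with probability tending to one.*

*(b) For every $\varepsilon>0$ there are $c_1,c_2>0$, depending only on $\rho$ and $\varepsilon$, such that for all $n,t\ge1$, with probability at least $1-\varepsilon$,*
$$c_1\min\{n+t,n^\rho\}\le s(\mathcal F)\le|\widehat{\mathcal G}|\le c_2\min\{n+t,n^\rho\}.$$

*(c) We always have $|\mathcal G^*|=N$. If $t/(n\log n)\to\infty$, then with probability tending to one, every linear reduction $\Phi$ satisfies $\operatorname{rank}\Phi(V^\circ)\ge N$.*

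*Proof:* (a) Freeness and the upper bounds follow from Theorem 6.4 and Proposition 4.2.

For the lower bound, let $\mathcal G$ be valid. By Lemmas 2.1 and 2.3, we may assume $\mathcal G\subset\mathcal G^0$ and $\mathcal F\subset\mathcal G+\mathcal G$. In particular, $\mathcal G$ contains the $n+1$ pure points.

Call $\alpha\in\mathcal G^0$ a *half* of $\gamma$ if $\gamma-\alpha\in\mathcal G^0$. Call $i$ *isolated* if $\gamma_i$ shares no half with any $\gamma_k$, $k\ne i$. Every exponent has at most $4^\rho$ halves, and so $N^2\le4^\rho N'$. A fixed $\alpha\in\mathcal G^0$ is a half of $\gamma_k$ with probability $N/N'\le4^\rho/N$. Therefore
$$\Pr(i\text{ is not isolated})\le16^\rho t/N . \tag{10}$$
By Markov's inequality, $(1-o(1))t$ indices are isolated with probability tending to one. Each isolated index requires a half in $\mathcal G$ that serves no other index. It requires two if $\gamma_i$ is not even, and by Theorem 6.4 this holds for all $i$ with probability tending to one. Hence $|\mathcal G|\ge(2-o(1))t$.

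(b) Choose $\theta>0$ sufficiently small in terms of $\rho$ and $\varepsilon$. If $t\le\theta n^\rho$, then Theorem 6.4 and Proposition 4.2 give the upper bound with probability at least $1-\varepsilon/2$. If $t>\theta n^\rho$, it follows from $|\widehat{\mathcal G}|\le N\le(2n)^\rho$.

For the lower bound, apply (10) to the first $t'=\min\{t,\lfloor\theta n^\rho\rfloor\}$ exponents alone. With probability at least $1-\varepsilon/2$, at least half of them are isolated. Then $s(\mathcal F)\ge\max\{n+1,t'/2\}$.

(c) The first assertion is Proposition 5.1 of [5]. For the second, use the extra coordinate, so that each $\gamma_i$ is a uniform monomial of degree $q$ in $n+1$ variables. Let $S$ be a set of $r$ variables, where $1\le r\le(n+1)/2$. At least $r(n+1-r)(n+1)^{q-2}/q!$ monomials meet both $S$ and its complement, out of $N'\le(n+1)^q$. Hence the variable graph is disconnected with probability at most
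$$\sum_{r\ge1}(n+1)^r\exp\left(-\frac{tr}{2\,q!\,(n+1)}\right),$$
which tends to zero. Propositions 5.1 and 5.2 complete the proof. ∎

## 7 Concluding remarks

The family $\Gamma$ of [5] extends to a family $\widehat\Gamma$ that is still closed under intersection. For random supports of the form (1) in fixed degree, the smallest member of $\widehat\Gamma$ is within a constant factor of the smallest valid support, with probability as close to one as desired. For free supports, the elimination of [5] also acquires a second use. Started from any candidate set, it decides whether that set is valid.

The gain has been proved only for free supports. By Lemma 3.3, a support of the form (1) is not free if it contains an even exponent other than $0$ and the $2\rho e^j$. For supports that are not free, our general bound is $\widehat{\mathcal G}\subset\mathcal G^\dagger$, and the example at the end of Section 3 shows that $\mathcal G^\flat$ can fail to be valid. It remains open how small $\widehat{\mathcal G}$ can be made when only a few terms obstruct freeness. We have not optimized the constant in Theorem 6.4 or carried out numerical experiments.
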